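# A SHORT PROOF OF A CORRECTED CHARACTERIZATION OF OPTIMALITY IN NONCONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zlobec (1991) stated a saddle-point characterization of global optimality for programs that become convex when a parameter is fixed. We show that its necessity half is false as printed, and we prove a corrected characterization using only convex combinations of two points. The correction keeps the Lagrangian and needs no semicontinuity, but it may shrink the set on which the saddle-point inequality is required. Under the original lower semicontinuity assumption, that set is unchanged near the parameter being tested. We also prove the printed statement when the minimizer is unique and the feasible set is bounded for each parameter.

*AMS Subject Classification:* 90C25, 90C26, 90C31

*Key words and phrases:* partly convex program, saddle point, Lagrange multiplier, point-to-set mapping

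## 1. INTRODUCTION

Consider the program

$$(P)\qquad \operatorname{Min}\ f^0(z)\quad\text{s.t.}\quad f^i(z)\le 0,\quad i\in\mathcal P=\{1,\dots,m\},$$

where $z=(x,\theta)\in R^n\times R^p$. Throughout, the functions are continuous, and convex in $x$ for each $\theta$. Such programs are called *convexifiable by a splitting* in [8] and *partly convex* in [9].

The main result of [8], Theorem 2.2, characterizes global optimality of $z^*=(x^*,\theta^*)$ by a saddle-point condition, provided that the feasible set mapping is lower semicontinuous at $\theta^*$. **That statement cannot be proved at full strength, because it is false.** Its proof shows that the multiplier of the objective is positive for $\theta$ close to $\theta^*$, and then uses this for all $\theta$. In Section 3 we verify that the following two programs are counterexamples.

1.1. EXAMPLE. With $x,\theta\in R$,

$$\operatorname{Min}\ x+\theta\quad\text{s.t.}\quad x^2-\theta^2\le0,\quad -\theta\le 0,\quad \theta-2\le0. \tag{1.1}$$

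1.2. EXAMPLE. With $x\in R^2$, $\theta\in R$ and the Euclidean norm,

$$\operatorname{Min}\ x_2\quad\text{s.t.}\quad \|x\|-(1-\theta)x_1-\theta\le0,\quad -\theta\le 0,\quad \theta-1\le0. \tag{1.2}$$

Section 2 proves a corrected global characterization. It contains the sufficiency half of the printed theorem, and also the necessity half at every $\theta$ where the argument of [8] is valid. The proof moves the constraints into the Lagrangian one at a time, and gives each multiplier as an infimum of ratios. Three steps of [8] are then unnecessary: separating two sets in several dimensions, finding a common strictly feasible point, and excluding a zero multiplier of the objective. No outside result is used.

The closest earlier work, apart from [8], is Zlobec's later paper [9], whose optimality conditions assume "cooperation" of the point being tested. As we recall it, this means the inclusion (2.3) below, and Corollary 2.4(b) under that inclusion should be credited to [9]. (We have not been able to check its full text.) That lower semicontinuity implies (2.3) locally is known, e.g., [6]. Keeping the implicit equality constraints outside the Lagrangian goes back to the convex theory in [3].

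Lemma 2.2 is a form of the classical multiplier theorem [4, 7], and only its proof matters here. The comparison of ratios in that proof is the familiar step of Fourier–Motzkin elimination and of the Hahn–Banach extension argument. Induction on the constraints is used for the linear Farkas lemma in [1]. Basu, Martin and Ryan [2] also prove Slater's theorem without separation, but they first develop elimination for semi-infinite linear systems. Here convexity replaces the inequalities that elimination would generate, so no such theory is needed.

## 2. A CHARACTERIZATION OF OPTIMALITY

Following [8], put

$$F(\theta)=\{x: f^i(x,\theta)\le0,\ i\in\mathcal P\},\qquad \mathcal F=\{\theta:F(\theta)\ne\emptyset\}.$$

For $\theta\in\mathcal F$, split the constraints into

$$\mathcal P^<(\theta)=\{i\in\mathcal P: f^i(x,\theta)<0\text{ for some }x\in F(\theta)\},\qquad \mathcal P^=(\theta)=\mathcal P\setminus\mathcal P^<(\theta).$$

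Fix a feasible point $z^*=(x^*,\theta^*)$, let $c=\operatorname{card}\mathcal P^<(\theta^*)$, and define

$$\mathcal L_*^<(z,u)=f^0(z)+\sum_{i\in\mathcal P^<(\theta^*)}u_if^i(z),\qquad u\in R^c_+ .$$

We need two sets, the first of which is the one used in [8]:

$$F_*^=(\theta)=\{x:f^i(x,\theta)\le0,\ i\in\mathcal P^=(\theta^*)\},$$

$$G(\theta)=\{x:f^i(x,\theta)\le0,\ i\in\mathcal P^=(\theta^*)\cup\mathcal P^=(\theta)\}.$$

Both are convex, and $F(\theta)\subset G(\theta)\subset F_*^=(\theta)$.

2.1. DEFINITION. Let $\theta^*\in S\subset\mathcal F$.

(a) The point $z^*$ is *optimal on $S$* if $f^0(z^*)\le f^0(x,\theta)$ whenever $\theta\in S$ and $x\in F(\theta)$. For $S=\mathcal F$ this is global optimality.

(b) Let $\Gamma$ be $G$ or $F_*^=$. The *saddle-point condition holds on $\{\Gamma,S\}$* if there is a function $\tilde u:S\to R^c_+$ such that

$$\mathcal L_*^<(z^*,u)\le\mathcal L_*^<(z^*,\tilde u(\theta^*))\le\mathcal L_*^<(z,\tilde u(\theta)) \tag{2.1}$$

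for all $u\in R^c_+$ and all $z=(x,\theta)$ with $\theta\in S$ and $x\in\Gamma(\theta)$.

(c) The mapping $F$ is *lower semicontinuous at $\theta^*$* (relative to $\mathcal F$) if every open set that meets $F(\theta^*)$ also meets $F(\theta)$ for all $\theta\in\mathcal F$ near $\theta^*$.

In these terms, [8, Theorem 2.2] makes the following claim. If $x^*$ minimizes $f^0(\cdot,\theta^*)$ on $F(\theta^*)$ and $F$ is lower semicontinuous at $\theta^*$, then $z^*$ is globally optimal exactly when the saddle-point condition holds on $\{F_*^=,\mathcal F\}$.

2.2. LEMMA. *Let $h,g^1,\dots,g^k$ be real convex functions on a convex set $C$, and let*

$$X=\{x\in C:g^j(x)\le0,\ j=1,\dots,k\}.$$

*Suppose that $h\ge0$ on $X$ and that each $g^j$ is negative somewhere on $X$. Then $h+\sum_j\lambda_jg^j\ge0$ on $C$ for some $\lambda_1,\dots,\lambda_k\ge0$.*

*Proof.* The case $k=0$ is trivial. For $k=1$, write $g=g^1$ and put

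$$\lambda=\inf\left\{\frac{h(x)}{-g(x)}:x\in C,\ g(x)<0\right\}\in[0,\infty).$$

Let $y\in C$. If $g(y)\le0$, then $h(y)+\lambda g(y)\ge0$ by the definition of $\lambda$ or, when $g(y)=0$, by hypothesis. If $g(y)>0$, take any $x\in C$ with $g(x)<0$, and choose $t\in(0,1)$ with $tg(x)+(1-t)g(y)=0$. By convexity $tx+(1-t)y\in X$, so $th(x)+(1-t)h(y)\ge0$. Division by $1-t$ gives

$$h(y)+\frac{h(x)}{-g(x)}\,g(y)\ge0 .$$

Taking the infimum over $x$, we obtain $h(y)+\lambda g(y)\ge0$.

For $k>1$, apply the case just proved to $h$ and $g^1$ on

$$C'=\{x\in C:g^j(x)\le0,\ j=2,\dots,k\}\supset X.$$

It gives $h+\lambda_1g^1\ge0$ on $C'$ for some $\lambda_1\ge 0$. Now apply the induction hypothesis to the convex functions $h+\lambda_1g^1,g^2,\dots,g^k$ on $C$, with $C'$ in the role of $X$. ∎

2.3. THEOREM. *Consider a partly convex program (P) and a feasible point $z^*=(x^*,\theta^*)$.*

*(i) Let $\theta^*\in S\subset\mathcal F$. Then $z^*$ is optimal on $S$ if, and only if, the saddle-point condition holds on $\{G,S\}$. For $S=\mathcal F$ this characterizes global optimality.*

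*(ii) If $F$ is lower semicontinuous at $\theta^*$, then $G(\theta)=F_*^=(\theta)$ for all $\theta\in\mathcal F$ near $\theta^*$.*

*Proof.* (i) (Necessity:) Fix $\theta\in S$. Apply Lemma 2.2 with $C=G(\theta)$, $h=f^0(\cdot,\theta)-f^0(z^*)$, and the constraints $f^i(\cdot,\theta)$, $i\in\mathcal P^<(\theta^*)\cap\mathcal P^<(\theta)$. These are exactly the constraints omitted from $G(\theta)$, so $X=F(\theta)$. Each is negative somewhere on $X$ by the definition of $\mathcal P^<(\theta)$, and $h\ge 0$ on $X$ by optimality. Setting the remaining multipliers equal to zero, we obtain $\tilde u(\theta)\in R^c_+$ with

$$f^0(z^*)\le\mathcal L_*^<((x,\theta),\tilde u(\theta)),\qquad x\in G(\theta). \tag{2.2}$$

Since $z^*$ is feasible, $\mathcal L_*^<(z^*,u)\le f^0(z^*)$ for every $u\ge0$. Together with (2.2) at $z^*$, this shows that the middle term of (2.1) equals $f^0(z^*)$. Both inequalities in (2.1) follow.

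(Sufficiency:) For $z=(x,\theta)$ with $\theta\in S$ and $x\in F(\theta)\subset G(\theta)$, the choice $u=0$ in (2.1) gives

$$f^0(z^*)\le\mathcal L_*^<(z,\tilde u(\theta))\le f^0(z).$$

(ii) Let $i\in\mathcal P^<(\theta^*)$. By continuity, $f^i<0$ on some product $A\times N$ of open sets, where $A$ meets $F(\theta^*)$ and $\theta^*\in N$. For $\theta\in\mathcal F$ near $\theta^*$, the set $A$ meets $F(\theta)$, so $i\in\mathcal P^<(\theta)$. As there are finitely many indices,

$$\mathcal P^=(\theta)\subset\mathcal P^=(\theta^*) \tag{2.3}$$

for all $\theta\in\mathcal F$ near $\theta^*$. This inclusion gives $G(\theta)=F_*^=(\theta)$. ∎

REMARK. Part (i) uses no topology in $x$ or $\theta$. It holds when $x$ ranges over any real vector space and $\theta$ over any set.

Since $G(\theta)\subset F_*^=(\theta)$, the theorem immediately gives the following results for the sets used in [8].

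2.4. COROLLARY. *Let $z^*$ be feasible for a partly convex program (P), and let $\theta^*\in S\subset\mathcal F$.*

*(a) The saddle-point condition on $\{F_*^=,S\}$ is sufficient for optimality on $S$.*

*(b) It is also necessary if $G=F_*^=$ on $S$. This is the case if (2.3) holds throughout $S$, and hence if $F$ is lower semicontinuous at $\theta^*$ and $S$ lies in a small enough neighbourhood of $\theta^*$.*

## 3. LIMITS OF LOWER SEMICONTINUITY

We now show that lower semicontinuity does not allow $G$ to be replaced by $F_*^=$ on all of $\mathcal F$. In both examples we use the consequence $f^0(z^*)\le\mathcal L_*^<(z,\tilde u(\theta))$ of (2.1), obtained by setting $u=0$.

3.1. EXAMPLE. In the program (1.1), $\mathcal F=[0,2]$ and $F(\theta)=[-\theta,\theta]$. Thus the feasible set is compact and $F$ is lower semicontinuous at every point of $\mathcal F$. The point $z^*=(-1,1)$ is globally optimal, with value $0$.

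All three constraints are strict at $(0,1)$, so $\mathcal P^=(\theta^*)=\emptyset$ and $F_*^=(0)=R$. At $\theta=0$, the saddle-point condition on $\{F_*^=,\mathcal F\}$ would require

$$0\le x+\tilde u_1(0)\,x^2-2\tilde u_3(0)\qquad\text{for every }x\in R.$$

This fails for small negative $x$, whatever the non-negative multipliers are. Hence [8, Theorem 2.2] is false. In contrast, $G(0)=\{0\}$, and (2.2) holds with $\tilde u(0)=0$.

The program (1.1) has many minimizers. The next example, built on Duffin's well-known example of a duality gap, has only one.

3.2. EXAMPLE. In the program (1.2), $\mathcal F=[0,1]$. Every feasible point satisfies

$$x_1^2+x_2^2\le\big((1-\theta)x_1+\theta\big)^2\le(1-\theta)x_1^2+\theta,$$

so $x_2^2\le\theta(1-x_1^2)$. Therefore $x^*=(0,-1)$, $\theta^*=1$ is the unique global minimizer, with value $-1$.

The set $F(1)$ is the unit disc, and each of its interior points belongs to $F(\theta)$ for all $\theta\in\mathcal F$ near $1$. So $F$ is lower semicontinuous at $\theta^*$.

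Here $\mathcal P^=(\theta^*)=\{3\}$ and $F_*^=(0)=R^2$. At $\theta=0$ and $x=(t,-2)$, the saddle-point condition on $\{F_*^=,\mathcal F\}$ would require

$$-1\le-2+\tilde u_1(0)\big(\sqrt{t^2+4}-t\big),$$

which fails for large $t$.

In the first example the failure occurs at a second optimal parameter, and in the second it occurs where $F(\theta)$ is unbounded. One of these two features is always present. The proof combines Lemma 2.2 with the standard device of relaxing the constraints.

3.3. THEOREM. *Let $z^*$ be a global minimizer of a partly convex program (P). Suppose that, for every $\theta\in\mathcal F$ with $G(\theta)\ne F_*^=(\theta)$, the set $F(\theta)$ is bounded and no global minimizer has the form $(x,\theta)$. Then the saddle-point condition holds on $\{F_*^=,\mathcal F\}$. In particular, it holds if the global minimizer is unique and every $F(\theta)$ is bounded.*

*Proof.* As in Theorem 2.3, it suffices to obtain, for each $\theta\in\mathcal F$, the inequality in (2.2) for all $x\in F_*^=(\theta)$. This has been done when $G(\theta)=F_*^=(\theta)$. For any other $\theta$, the function $h=f^0(\cdot,\theta)-f^0(z^*)$ is positive on $F(\theta)$, and $F(\theta)$ lies in an open ball $B$. The closed convex sets

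$$X_\varepsilon=\{x\in F_*^=(\theta):f^i(x,\theta)\le\varepsilon,\ i\in\mathcal P^<(\theta^*)\}$$

decrease to $F(\theta)$ as $\varepsilon\downarrow0$. The compact set $\partial B\cup\{x\in\operatorname{cl}B:h(x)\le0\}$ misses $F(\theta)$, so it misses $X_\varepsilon$ for some $\varepsilon>0$. This $X_\varepsilon$ is convex, meets $B$ and misses $\partial B$. Hence it lies in $B$, and $h>0$ on it.

Each function $f^i(\cdot,\theta)-\varepsilon$ is negative on $F(\theta)\subset X_\varepsilon$. Lemma 2.2 with $C=F_*^=(\theta)$ therefore gives $\tilde u(\theta)\ge0$ such that

$$h(x)+\sum_{i\in\mathcal P^<(\theta^*)}\tilde u_i(\theta)f^i(x,\theta)\ \ge\ \varepsilon\sum_{i\in\mathcal P^<(\theta^*)}\tilde u_i(\theta)\ \ge\ 0,\qquad x\in F_*^=(\theta).$$

The last assertion follows because $G(\theta^*)=F_*^=(\theta^*)$. ∎

## 4. CONNECTIONS WITH CONVEX OPTIMIZATION

When there is no parameter, $G$ and $F_*^=$ are the same set, namely $F^==\{z:f^i(z)\le0,\ i\in\mathcal P^=\}$. The correction then changes nothing, and we recover the characterization without a constraint qualification given in [8, Corollary 4.1]. Let $\mathcal P(z^*)$ be the index set of the constraints active at $z^*$.

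4.1. COROLLARY. *A feasible point $z^*$ of a convex program (P) is optimal if, and only if, it minimizes*

$$f^0(z)+\sum_{i\in\mathcal P(z^*)\setminus\mathcal P^=}\tilde u_if^i(z)$$

*on $F^=$ for some numbers $\tilde u_i\ge0$.*

*Proof.* If $z^*$ is optimal, the proof of Theorem 2.3 gives (2.1) with $\mathcal L_*^<(z^*,\tilde u)=f^0(z^*)$. This equality forces the multipliers of the nonactive constraints to vanish. Conversely, the displayed function equals $f^0$ at $z^*$ and is at most $f^0$ on the feasible set. ∎

Under Slater's condition, $\mathcal P^=$ is empty and $F^=$ is the whole space. The corollary is then the classical multiplier theorem of [5, 7].

## REFERENCES

[1] Bartl, D.: *A short algebraic proof of the Farkas lemma*, SIAM Journal on Optimization **19** (2008), 234–239.

[2] Basu, A., K. Martin and C. T. Ryan: *Projection: A unified approach to semi-infinite linear programs and duality in convex programming*, arXiv:1304.3030.

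[3] Ben-Israel, A., A. Ben-Tal and S. Zlobec: *Optimality in Nonlinear Programming: A Feasible Directions Approach*, Wiley-Interscience, New York, 1981.

[4] Fan, K., I. Glicksberg and A. J. Hoffman: *Systems of inequalities involving convex functions*, Proceedings of the American Mathematical Society **8** (1957), 617–622.

[5] Kuhn, H. W. and A. W. Tucker: *Nonlinear programming*, in: *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, University of California Press, Berkeley, 1951, 481–492.

[6] Semple, J. and S. Zlobec: *On a necessary condition for stability in perturbed linear and convex programming*, Zeitschrift für Operations Research **31** (1987), 161–172.

[7] Slater, M.: *Lagrange multipliers revisited*, Cowles Commission Discussion Paper, Mathematics 403, 1950.

[8] Zlobec, S.: *Characterizing optimality in nonconvex optimization*, Yugoslav Journal of Operations Research **1** (1991), 3–14.

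[9] Zlobec, S.: *Partly convex programming and Zermelo's navigation problems*, Journal of Global Optimization **7** (1995), 229–259.
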